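# A short proof of the reduction theorem for maxmin residual energy paths in capacitated networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the transmission of a message along one path of a capacitated network in which the nodes have limited energy and the arcs have nonnegative energy rates. Calvete, del-Pozo and Iranzo showed that maximizing the minimum residual energy reduces to ordinary maxmin path problems, one for each capacity. We prove their theorem with a single chain of inequalities, in place of three lemmas and a proof by contradiction. The argument also covers zero energy rates, which the model allows but for which one of those lemmas fails. In the second part of the paper, the same comparison gives their reduction for the bi-objective problem in which the transmission time is also minimized. The known polynomial time bounds for both problems follow.

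*Keywords:* networks; quickest path; residual energy; maxmin path; bi-objective optimization

## 1. Introduction

The rate at which a message can be sent along a path is limited by the narrowest arc of that path. This rate affects both the duration of the transmission and the energy spent by every sending node. The quickest path problem (QPP), studied by Moore [8] and by Chen and Chin [4], is concerned with the duration.

Let $\mathcal G=[\mathcal N,\mathcal A]$ be a directed network with $n$ nodes and $m$ arcs, with no loops or parallel arcs. A message of size $\sigma>0$ must go from a node $s$ to a node $t\ne s$. An arc $(u,v)$ has capacity $c(u,v)>0$ and delay $l(u,v)\geqslant0$, and the distinct capacities are $c_1<\dots<c_r$. Throughout, *path* means a simple $s-t$ path. The capacity, delay and transmission time of a path $P$ are

$$
c(P)=\min_{(u,v)\in P}c(u,v),\qquad l(P)=\sum_{(u,v)\in P}l(u,v),\qquad T_\sigma(P)=l(P)+\frac{\sigma}{c(P)} .
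$$

The QPP asks for a path minimizing $T_\sigma$. Rosen et al. [10] solved it by fixing the rate: a quickest path $P$ is a shortest path among the arcs of capacity at least $c(P)$, and every such shortest path is quickest. Thresholds of this kind are a standard tool for bottleneck criteria; see Hansen [7], Berman et al. [1] and Gorski et al. [6].

Calvete et al. [2] added energy constraints to the QPP and introduced subnetworks $\mathcal G_1,\dots,\mathcal G_r$ to handle them. In [3] they turned to maximizing the minimum residual energy. Their main result, [3, Theorem 4], reduces this problem to maxmin path problems in the $\mathcal G_j$. Its proof, the only one known to us, uses two lemmas relating feasible paths to the subnetworks, and a third lemma to show that a maxmin path in the relevant subnetwork has exactly the prescribed capacity. (We follow the numbering of the accepted manuscript of [3].)

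In this paper we show that this capacity never needs to be determined, so the third lemma can be dropped. We also observe that feasibility is just nonnegativity of the objective, which does the work of the other two. Both halves of the theorem can then be read from one chain of inequalities. The theorems and subnetworks are those of [2, 3], and the idea of comparing paths at a fixed rate is that of [10]. It already appears in the first half of the proof in [3]. Our contribution is the shorter argument and its validity for zero energy rates.

Section 2 defines the model. Section 3 proves the main theorem and justifies the algorithm based on it. Section 4 treats the bi-objective problem, and Section 5 concludes.

## 2. Preliminaries

Each node $u$ holds energy $b_u>0$, and each arc has an energy rate $\omega(u,v)\geqslant0$. Sending the message along $(u,v)$ at rate $c_j$ leaves $u$ with

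$$
b^j_\sigma(u,v)=b_u-\omega(u,v)\frac{\sigma}{c_j}.
$$

This quantity is nondecreasing in $j$. For a path $P$, put

$$
R^j_\sigma(P)=\min_{(u,v)\in P}b^j_\sigma(u,v).
$$

A path transmits at its own capacity, so its *minimum residual energy* is $R_\sigma(P)=R^h_\sigma(P)$, where $c_h=c(P)$. By monotonicity,

$$
R^j_\sigma(P)\leqslant R_\sigma(P)\quad\text{whenever } c_j\leqslant c(P). \tag{1}
$$

A path is *feasible* if no node ends with negative energy. Only the tails of its arcs spend energy, each on one arc, so

$$
P\text{ is feasible}\iff R_\sigma(P)\geqslant0. \tag{2}
$$

The subnetwork $\mathcal G_j$ consists of the arcs with $c(u,v)\geqslant c_j$ and $b^j_\sigma(u,v)\geqslant0$. Taking minima over the arcs of a path,

$$
P\text{ lies in }\mathcal G_j\iff c(P)\geqslant c_j\ \text{ and }\ R^j_\sigma(P)\geqslant0. \tag{3}
$$

In [3] the second condition on an arc is written $\min\{c_i: b^i_\sigma(u,v)\geqslant0\}\leqslant c_j$. This is the same condition, because $b^i_\sigma(u,v)$ is nondecreasing in $i$.

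## 3. The maxmin energy-constrained path problem

The problem is

$$
\text{mm-EPP}:\qquad \max\{R_\sigma(P): P\text{ is a feasible path in }\mathcal G\}.
$$

A *maxmin path in* $\mathcal G_j$ is a path which maximizes $R^j_\sigma$ among the paths of $\mathcal G_j$. Finding one is an ordinary maximum capacity path problem [9] with the fixed arc weights $b^j_\sigma(u,v)$.

**Theorem 1** ([3, Theorem 4]). *Suppose that $P^*$ solves the mm-EPP, and let $c_h=c(P^*)$. Then $P^*$ is a maxmin path in $\mathcal G_h$, and every maxmin path in $\mathcal G_h$ solves the mm-EPP.*

*Proof.* Since $R^h_\sigma(P^*)=R_\sigma(P^*)\geqslant0$, the path $P^*$ lies in $\mathcal G_h$ by (3). Every path $Q$ in $\mathcal G_h$ satisfies

$$
0\leqslant R^h_\sigma(Q)\leqslant R_\sigma(Q)\leqslant R_\sigma(P^*)=R^h_\sigma(P^*). \tag{4}
$$

The first two inequalities come from (3) and (1). They make $Q$ feasible by (2), so the third holds by the optimality of $P^*$.

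By (4), $P^*$ is a maxmin path in $\mathcal G_h$. If $Q$ is one too, then $R^h_\sigma(Q)=R^h_\sigma(P^*)$, and (4) gives $R_\sigma(Q)=R_\sigma(P^*)$. □

**Remark 2.** Lemma 3 of [3] asserts that if a maxmin path in $\mathcal G_j$ has capacity greater than $c_j$, then no optimal path has capacity $c_j$. Its proof uses a strict form of (1). That form holds when all energy rates are positive, but the lemma can fail otherwise.

For example, take an arc $(s,t)$ of capacity 2 and arcs $(s,a)$, $(a,t)$ of capacity 1, with all $\omega(u,v)=0$ and all $b_u=1$. Both paths are optimal and both are maxmin in $\mathcal G_1$. One has capacity greater than $c_1$, while the other has capacity $c_1$. The proof of Theorem 1 is unaffected, since it uses no strict inequality.

The index $h$ is not known in advance, so the algorithm of [3] tries every index.

**The algorithm mm-EPA**

*Step 1.* For each $j$ such that $\mathcal G_j$ contains a path, compute a maxmin path $P_j$ in $\mathcal G_j$. Keep it if $c(P_j)=c_j$.

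*Step 2.* Return a kept path with the largest $R_\sigma$. If none was kept, report infeasibility.

For running times we use one external result. Dijkstra's algorithm with Fibonacci heaps finds a shortest path for nonnegative lengths in $O(m+n\log n)$ time [5]. Its standard variant, which extends labels by taking minima and scans the largest label first, finds a maxmin path within the same bound.

**Theorem 3** (cf. [3, Theorem 7]). *The mm-EPA solves the mm-EPP, or correctly reports that it is infeasible, in $O(r(m+n\log n))$ time.*

*Proof.* Every kept path is feasible, since $R_\sigma(P_j)=R^j_\sigma(P_j)\geqslant0$. If the problem is feasible, let $c_h$ be the largest capacity of an optimal path. By Theorem 1, $P_h$ exists and is optimal. As $c(P_h)\geqslant c_h$, the choice of $h$ gives $c(P_h)=c_h$, so $P_h$ is kept. The running time is dominated by the at most $r$ maxmin path computations. □

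## 4. The minsum-maxmin bi-objective energy-constrained quickest path problem

We now minimize $T_\sigma$ and maximize $R_\sigma$ over the feasible paths. Following [3], this problem is called the msmm-EQPP. The problem of minimizing $l$ and maximizing $R^j_\sigma$ over the paths of $\mathcal G_j$ is called the msmm-PP$_j$.

In either problem, one solution *dominates* another if it is at least as good in both objectives and better in one. A solution is *efficient* if none dominates it. A *minimal complete set* consists of one efficient solution for each efficient pair of objective values.

**Theorem 4** (cf. [3, Theorem 8]). *Suppose that $P$ is efficient for the msmm-EQPP, and let $c_h=c(P)$. Then $P$ is efficient for the msmm-PP$_h$. Moreover, every path $Q$ in $\mathcal G_h$ with $l(Q)\leqslant l(P)$ and $R^h_\sigma(Q)\geqslant R^h_\sigma(P)$ is feasible and has the same values of $T_\sigma$ and $R_\sigma$ as $P$.*

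*Proof.* By (2) and (3), $P$ lies in $\mathcal G_h$. A path $Q$ as in the statement has $c(Q)\geqslant c_h$, so

$$
\begin{aligned}
&0\leqslant R_\sigma(P)=R^h_\sigma(P)\leqslant R^h_\sigma(Q)\leqslant R_\sigma(Q),\\
&T_\sigma(P)=l(P)+\frac{\sigma}{c_h}\geqslant l(Q)+\frac{\sigma}{c_h}\geqslant T_\sigma(Q).
\end{aligned}
$$

Thus $Q$ is feasible and at least as good as $P$ in both objectives. Since $P$ is efficient, $R_\sigma(Q)=R_\sigma(P)$ and $T_\sigma(Q)=T_\sigma(P)$. The two chains then give $R^h_\sigma(Q)=R^h_\sigma(P)$ and $l(Q)=l(P)$, so no path of $\mathcal G_h$ dominates $P$ in the msmm-PP$_h$. □

The bound of [3, Theorem 12] can now be recovered by a plain enumeration of thresholds, in the manner of [1, 6, 7].

**The threshold algorithm**

*Step 1.* For each $j$, and each value $\theta$ taken by $b^j_\sigma$ on the arcs of $\mathcal G_j$, consider the arcs of $\mathcal G_j$ with $b^j_\sigma(u,v)\geqslant\theta$. If they contain a path, list a shortest one with respect to $l$.

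*Step 2.* Discard each listed path that is dominated in $(T_\sigma,R_\sigma)$ by another listed path. Return one path for each remaining pair of values.

**Theorem 5.** *The threshold algorithm returns a minimal complete set for the msmm-EQPP in $O(rm(m+n\log n))$ time.*

*Proof.* Every listed path is feasible by (1)–(3). Let $P$ be efficient, with $c(P)=c_h$. The path $Q$ listed for $j=h$ and $\theta=R^h_\sigma(P)$ satisfies $l(Q)\leqslant l(P)$ and $R^h_\sigma(Q)\geqslant R^h_\sigma(P)$. By Theorem 4 it has the same objective values as $P$. Hence every efficient pair of values occurs in the list.

There are finitely many paths, so every feasible path that is not efficient is dominated by an efficient one, and therefore by a listed one. Thus Step 2 returns a minimal complete set.

Step 1 solves at most $rm$ shortest path problems. Step 2 sorts and scans at most $rm$ pairs, which takes $O(rm\log n)$ time because $r\leqslant m\leqslant n^2$. □

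## 5. Conclusions

The reduction theorem of [3] rests on two facts: raising the transmission rate never lowers a residual energy, and a path is feasible exactly when its minimum residual energy is nonnegative. Together they give the chain (4), which proves both assertions of the theorem for all nonnegative energy rates. The same comparison yields the bi-objective reduction, and the two polynomial time bounds follow from these reductions and Dijkstra's algorithm.
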